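# Simultaneous Eigenfunction Bands Across Eigengap Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Simultaneous bands for eigenfunctions are usually calibrated by linearization. Cai, Li and Hu (2026) proposed direct Gaussian perturbation of a spline covariance estimator as an alternative. We identify a regime in which only the alternative is valid. Consider $n$ subjects, about $N$ observations per subject, $J$ knots, and an undersmoothed fit of a smooth covariance with an isolated pair of eigenvalues at distance $\delta\gg n^{-1/2}$. When the neighboring eigenfunction has nondegenerate zeros, the coverage of the linearized band tends to the nominal level if and only if $\delta\gg\{n(1+J/N)\}^{-1/4}$. It tends to zero when $\delta$ is of smaller order. Direct perturbation is asymptotically exact throughout, but its width can diverge. Adding a curvature term to the standard error preserves exactness and gives the optimal order of width at and below the threshold. A larger curvature term also permits joint inference on many components. For regularly spaced eigenvalues of order $k^{-a}$ with $a\ge2$, smooth eigenfunctions, a smooth design density and bounded $N$, splines of high order give exact joint coverage of $n^\gamma$ eigenpairs for every $\gamma<1/(2a+2)$. This exponent is optimal for bands of shrinking width. We assume independent scores, eighth moments, nondegenerate noise, comparable counts, and $J\asymp n^\beta$ with $\beta<1/6$.

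**Keywords:** eigengap; functional data; Gaussian perturbation; phase transition; simultaneous confidence band.

## 1 Introduction

The eigenfunctions of a covariance operator are interpreted as modes of variation, and a simultaneous band shows which features of a fitted mode are supported by the data. The usual construction linearizes the eigenfunction in the covariance error (Dauxois et al., 1982; Hall and Hosseini-Nasab, 2006). Uniform limit theory is available for dense and synchronous designs (Cai and Hu, 2024; Holzmann and Wilk, 2026). Cai, Li and Hu (2026), hereafter CLH, treat irregular designs from sparse to dense and give two calibrations of the same band. The first, Asymp., simulates the linearization. The second, Perturb., adds Gaussian noise to the fitted covariance and recomputes the eigenfunction. Their theory concerns the first, while the second is supported by simulations. We ask whether there is an asymptotic regime in which one calibration is right and the other is wrong.

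Small eigengaps are the natural place to look. Ties invalidate the ordinary bootstrap for eigenvalues (Hall et al., 2009), and gaps of order $n^{-1/2}$ prevent consistent estimation of eigenvectors. For a single prespecified linear form of an eigenvector, Cheng et al. (2021) and Agterberg (2023) construct intervals under small gaps. Normalization shrinks an estimated eigenvector along the true one (Koltchinskii and Lounici, 2016), and Agterberg's intervals assume that the uncorrected part of this shrinkage is negligible relative to the standard error. For discretely observed curves, Zhou et al. (2025) and Yan and Yao (2026) obtain estimation rates for eigenfunctions of diverging index, the latter with matching lower bounds.

A simultaneous band faces an additional difficulty. If $\psi$ and $\chi$ have close eigenvalues, the main error in estimating $\psi$ is a rotation toward $\chi$ by a small angle $\theta$:
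$$\psi\cos\theta+\chi\sin\theta-\psi\approx\theta\chi-\tfrac12\theta^2\psi .$$
The linear term vanishes at a zero of $\chi$, so the band is very narrow there. The quadratic term does not vanish, and a simultaneous band cannot avoid such a point. The situation resembles a Wald test near a singular hypothesis (Drton and Xiao, 2016), with the supremum locating the singularity.

We show that this mechanism produces a sharp phase transition for an isolated pair of eigenvalues. The coverage of Asymp. falls from the nominal level to zero at gaps of order $\{n(1+J/N)\}^{-1/4}$, and we derive its limit at the transition. Perturb. remains exact for all gaps of larger order than $n^{-1/2}$. It does so by inflating the whole band, a cost that a small change of the standard error removes.

We then use the same change for joint inference under a relative gap condition in the spirit of Jirak and Wahl (2023). For eigenvalues of order $k^{-a}$, condition (S4) of CLH limits the number of components to $n^\gamma$ with $\gamma<1/\{96(a+1)\}$. Under different smoothness conditions, with splines of high order, bounded counts and $a\ge2$, we reach the optimal range $\gamma<1/\{2(a+1)\}$.

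Section 2 gives the framework and results, Section 3 discusses implementation, and Section 4 concludes. The supplement contains the technical lemmas and all proofs.

## 2 Statistical framework and inference

For $1\le i\le n$ and $1\le j\le N_i$, we observe $X_{ij}\in[0,1]$ and
$$Y_{ij}=m(X_{ij})+\xi_i(X_{ij})+\sigma(X_{ij})\epsilon_{ij},\qquad \xi_i=\sum_{l\ge1}\lambda_l^{1/2}\xi_{il}\psi_l. \tag{2.1}$$
The trajectories, design points and errors form three independent i.i.d. families. Scores and errors have mean zero and variance one. The $\psi_l$ are orthonormal, $\lambda_1\ge\lambda_2\ge\cdots$, and $G=\sum_l\lambda_l\psi_l\otimes\psi_l$. The model may depend on $n$, but the constants $c,C$ do not.

**Notation.** Kernels are identified with their integral operators. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2[0,1]$ inner product and norm of functions, and for the Hilbert–Schmidt inner product and norm of operators. The relation $A_n\asymp_p a_n$ means that $A_n/a_n$ and its reciprocal are bounded in probability. The level $\alpha\in(0,1/2)$ is fixed. Each estimated eigenfunction is signed to have a nonnegative inner product with its target.

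### 2.1 B-spline estimator and confidence bands

Let $\mathcal S$ be the space of splines of fixed order $p\ge2$ with $J$ equally spaced interior knots. We use the feasible estimator of CLH. Thus $\widehat m\in\mathcal S$ is the pooled least-squares mean, $\widehat U_{ij}=Y_{ij}-\widehat m(X_{ij})$, and
$$\widehat G=\mathop{\arg\min}_{g\in\mathcal S\otimes\mathcal S}\sum_i\sum_{j\ne j'}\{\widehat U_{ij}\widehat U_{ij'}-g(X_{ij},X_{ij'})\}^2 .$$
Let $\boldsymbol B(x,y)$ be the tensor-product basis and $\boldsymbol B_{ijj'}=\boldsymbol B(X_{ij},X_{ij'})$. Gaussian draws from the subject-cluster sandwich have the conditional law of
$$H^*(x,y)=\boldsymbol B^\top(x,y)\Big(\sum_{i,j\ne j'}\boldsymbol B_{ijj'}\boldsymbol B_{ijj'}^\top\Big)^{-1}\sum_i z_i\sum_{j\ne j'}\boldsymbol B_{ijj'}\{\widehat U_{ij}\widehat U_{ij'}-\widehat G(X_{ij},X_{ij'})\},$$
where the $z_i$ are independent standard normal variables.

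Let $(\widehat\lambda_l,\widehat\psi_l)$, $l\le J+p$, be the ordered eigenpairs of $\widehat G$ on $\mathcal S$, and put $\widehat R_k=\sum_{l\ne k}(\widehat\lambda_k-\widehat\lambda_l)^{-1}\widehat\psi_l\otimes\widehat\psi_l$. The standard error $\widehat s_k(x)$ is the conditional standard deviation of $(\widehat R_kH^*\widehat\psi_k)(x)$. For $L\ge0$, define
$$\widehat s_{k,L}^{\,2}(x)=\widehat s_k^{\,2}(x)+L^2\|\widehat s_k\|^4\,\widehat\psi_k^2(x). \tag{2.2}$$
We call the second summand the curvature term. Enlarging a nearly degenerate standard error is a familiar device in other settings; see Shi (2015).

Consider the band $\widehat\psi_k\pm\widehat c\,\widehat s_{k,L}$, and call $\widehat c\,\|\widehat s_{k,L}\|$ its width. The procedures Asymp$(L)$ and Perturb$(L)$ take $\widehat c$ to be the conditional $(1-\alpha)$ quantile of
$$\mathcal T^A=\sup_{x\in[0,1]}\frac{|(\widehat R_kH^*\widehat\psi_k)(x)|}{\widehat s_{k,L}(x)}\quad\text{and}\quad\mathcal T^P=\sup_{x\in[0,1]}\frac{|\psi_k^*(x)-\widehat\psi_k(x)|}{\widehat s_{k,L}(x)},$$
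respectively. Here $\psi_k^*$ is the $k$th eigenfunction of $\widehat G+H^*$, aligned with $\widehat\psi_k$. The two procedures of CLH correspond to $L=0$.

We impose the following conditions.

- **(A1)** The design density satisfies $c\le f\le C$. The counts are deterministic, $N_i\ge2$, and $cN\le N_i\le CN$, where $N=n^{-1}\sum_iN_i$.
- **(A2)** The scores are independent over $l$, with $\mathbb E\xi_{il}^8\le C$ and $\mathrm{Var}(\xi_{il}^2)\ge c$. Moreover, $\mathbb E\epsilon_{ij}^8\le C$, $c\le\sigma\le C$, and $G$ is continuous with $\|G\|_\infty\le C$.
- **(A3)** $\|m\|_{C^2}\le C$, and $J\asymp n^\beta$ for some $0<\beta<1/6$.

The growth of $N$ is unrestricted. These conditions are close to those of CLH for joint inference, with the addition that the noise level is bounded below.

### 2.2 First-order calibration

Fix adjacent indices $k$ and $k'$. Write $\psi=\psi_k$, $\chi=\psi_{k'}$ and $\delta=|\lambda_k-\lambda_{k'}|$.

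- **(B1)** $\|G\|_{C^p}\le C$ and $\beta>1/(2p)$.
- **(B2)** Both $\lambda_k$ and $\lambda_{k'}$ are at distance at least $c$ from zero and from all other eigenvalues. Also $\sqrt n\,\delta\to\infty$, and $\inf_x\{G(x,x)-\lambda_k\psi^2(x)-\lambda_{k'}\chi^2(x)\}\ge c$.
- **(B3)** The functions $\psi$ and $\chi$ converge in $C^1$ as $n\to\infty$. The limit of $\chi$ has $d\ge1$ zeros, all interior and simple, and the limit of $\psi$ vanishes at none of them.

Assumption (B1) is undersmoothing, and (B2) makes $\psi$ consistently estimable. The Legendre model in the simulations of CLH satisfies (B2) and (B3) with $(k,k')=(2,3)$ when $\lambda_3$ is replaced by $\lambda_2-\delta$, where $n^{-1/2}\ll\delta\le1/8$. The transition is governed by
$$\kappa_n=\frac1{\delta^2\sqrt{n(1+J/N)}}. \tag{2.3}$$

**Theorem 2.1.** *Under (A1)–(A3) and (B1)–(B3), let $\pi_n$ be the probability that the Asymp$(0)$ band contains $\psi$ on $[0,1]$.*

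1. *$\pi_n\to1-\alpha$ if and only if $\kappa_n\to0$.*
2. *$\pi_n\to0$ if and only if $\kappa_n\to\infty$.*
3. *If $\kappa_n\asymp1$, every limit point of $\pi_n$ lies in $(0,1-\alpha)$ and has the form*
$$\mathbb P\Big\{\zeta^2+\max_{j\le d}(W_j+b_j\zeta^2)^2\le q_\alpha\Big\}. \tag{2.4}$$
*Here $\zeta$ is standard normal, $(W_j)$ is an independent centered Gaussian vector with unit variances, the $b_j$ are nonzero constants, and $q_\alpha$ is the $(1-\alpha)$ quantile of $\zeta^2+\max_jW_j^2$.*

The quantities $W_j$ and $b_j$ are identified in (S.11). The limiting error is never in the conservative direction. For a given $J$, the threshold is largest under dense sampling, where it is $n^{-1/4}$. Sparse sampling adds variance at the zeros of $\chi$ and thereby masks the quadratic term. A fixed covariance has $\kappa_n\to0$, in agreement with CLH.

### 2.3 Direct Gaussian perturbation

**Theorem 2.2.** *Under (A1)–(A3) and (B1)–(B3), for every fixed $L\ge0$, the coverage of Perturb$(L)$ tends to $1-\alpha$. If also $\liminf\kappa_n>0$, its width $w_n$ satisfies*
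$$w_n\asymp_p\frac{\kappa_n}{\sqrt n\,\delta}\quad\text{for }L=0,\qquad\qquad w_n\asymp_p\frac1{\sqrt n\,\delta}\quad\text{for }L>0 .$$

The original Perturb. procedure is therefore valid where linearization fails completely. However, its critical value is determined near the zeros of $\chi$ and then applied everywhere. When $N\gtrsim J$, the two theorems give the following regimes.

| Eigengap | Asymp$(0)$ | Perturb$(0)$ | Perturb$(1)$ |
|---|---|---|---|
| $\delta\gg n^{-1/4}$ | exact | exact | exact |
| $n^{-1/3}\ll\delta\ll n^{-1/4}$ | coverage $\to0$ | exact, width $\asymp(n\delta^3)^{-1}\to0$ | exact, width $\asymp(\sqrt n\delta)^{-1}$ |
| $n^{-1/2}\ll\delta\ll n^{-1/3}$ | coverage $\to0$ | exact, width $\to\infty$ | exact, width $\asymp(\sqrt n\delta)^{-1}$ |

The width in the last column is optimal. We record the standard two-point rotation bound, used for related purposes by Agterberg (2023) and Yan and Yao (2026). Let $G_\theta$ be obtained from $G$ by rotating $(\psi_k,\psi_{k'})$ through the angle $\theta$.

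**Proposition 2.1.** *Assume (A1)–(A2) with Gaussian scores and errors. Let $\lambda_k\asymp\lambda_{k'}$ be adjacent simple eigenvalues at distance $\delta$, with uniformly bounded eigenfunctions. The indices may depend on $n$. For every $\varepsilon>0$ there is $c_0\in(0,1]$ such that the following holds with*
$$\theta=c_0\min\{1,(\lambda_k+N^{-1})/(\sqrt n\,\delta)\}.$$
*If a band contains the $k$th eigenfunction, up to sign, with probability at least $1-\alpha$ under both $G$ and $G_\theta$, then under $G$ its width is at least $\theta/4$ with probability at least $1-2\alpha-\varepsilon$.*

If $G$ satisfies (B1)–(B3), then $\theta\asymp(\sqrt n\delta)^{-1}$, and $G_\theta$ satisfies the same conditions.

### 2.4 Joint inference over eigen-indices

We now drop (B1)–(B3). Let $\Pi$ be the $L^2(f)$ projection onto $\mathcal S$, and let $G_J=\mathbb E(\Pi\xi_1\otimes\Pi\xi_1)$ be the population spline fit. Denote its ordered eigenpairs on $\mathcal S$ by $(\mu_l,\phi_l)$, $l\le J+p$. Set
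$$\tau_l=\mu_l+\frac1N,\qquad r_k=\frac1{\sqrt n}\sum_{l\ne k}\frac{\tau_k+\tau_l}{|\mu_k-\mu_l|}.$$
This is a version of the relative rank of Jirak and Wahl (2023) that accounts for discrete sampling.

Let $\widehat\sigma_k$ be the conditional standard deviation of $\langle\widehat\psi_k,H^*\widehat\psi_k\rangle$. For an index set $\mathcal K$, the joint Asymp$(L)$ procedure reports $\widehat\lambda_k\pm\widehat c\,\widehat\sigma_k$ and $\widehat\psi_k\pm\widehat c\,\widehat s_{k,L}$ for $k\in\mathcal K$. Its critical value is the conditional $(1-\alpha)$ quantile of the maximum, over $k\in\mathcal K$, of $\mathcal T^A$ and $|\langle\widehat\psi_k,H^*\widehat\psi_k\rangle|/\widehat\sigma_k$.

**Theorem 2.3.** *Assume (A1)–(A3). Let $\mathcal K$ be a nonempty deterministic set with $\max_{k\in\mathcal K}r_k\le\log^{-4}n$, and take $L=\log^3n$. Then joint Asymp$(L)$ covers all $(\mu_k,\phi_k)$, $k\in\mathcal K$, with probability tending to $1-\alpha$. Moreover, $\widehat c=O_p(\sqrt{\log n})$ and, uniformly over $k\in\mathcal K$,*
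$$\frac{\|\widehat s_{k,L}\|}{\|\widehat s_k\|}\to_p1,\qquad\|\widehat s_k\|^2\asymp_p\frac1n\sum_{l\ne k}\frac{\tau_k\tau_l}{(\mu_k-\mu_l)^2}\le r_k^2 .$$

The theorem needs no condition on the zeros of the eigenfunctions and no lower bound on $G(x,x)$. To pass from the spline fit to the true eigenpairs, we add the following conditions.

- **(C1)** $\lambda_l\asymp l^{-a}$ and $\lambda_l-\lambda_{l+1}\ge cl^{-a-1}$ for some $a>1$. Also $N\asymp n^\nu$ for some $\nu\ge0$.
- **(C2)** For every integer $q\ge0$, $\|f\|_{C^q}\le C_q$ and $\|\psi_l\|_{C^q}\le C_ql^q$ for all $l$.

**Corollary 2.1.** *Assume (A1)–(A3) and (C1)–(C2), and let*
$$0<\gamma<\beta<\min\Big\{\frac{1+2\nu}{2a+2},\frac16\Big\}.$$
*If the fixed spline order $p$ is sufficiently large, joint Asymp$(\log^3n)$ covers all $(\lambda_k,\psi_k)$, $k\le n^\gamma$, with probability tending to $1-\alpha$. The largest width tends to zero in probability.*

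The exponent is optimal when $a\ge2+6\nu$. Indeed, some gap with index in $[K/2,K)$ is $O(K^{-a-1})$. If $K\gtrsim(nN^2)^{1/(2a+2)}$, Proposition 2.1 applies with $\theta\asymp1$, and $G_\theta$ still satisfies (C1)–(C2). Hence no bands for the first $K$ eigenfunctions can be valid under these conditions and have vanishing widths.

Assumption (C2) neither implies nor follows from the smoothness conditions of CLH, and it allows rough trajectories. For example, Brownian motion with a uniform design and bounded counts has $a=2$ and optimal exponent $1/6$.

## 3 Implementation

The modification (2.2) requires one additional quadrature, for $\|\widehat s_k\|^2$. The point estimates, sandwich matrix and Gaussian draws are unchanged. The modified standard error must be used both in the band and in the simulated maximum. For an isolated pair, Perturb$(1)$ needs no tuning sequence. The choice $L=\log^3n$ in Theorem 2.3 is sufficient for the asymptotic theory and has not been calibrated for finite samples.

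The evaluation grid should be refined near the zeros of neighboring fitted eigenfunctions. When $\liminf\kappa_n>0$, Lemma S.3 shows that the absolute standardized error is $|\zeta|+o_p(1)$ at each fixed point other than the limiting zeros of $\chi$. On a fixed grid that avoids those zeros, Asymp$(0)$ therefore has nominal limiting coverage, even when its coverage on $[0,1]$ tends to zero.

## 4 Concluding remarks

For an isolated pair satisfying (B1)–(B3), linearized bands require a much larger eigengap than consistent estimation does. Direct perturbation removes this requirement, and the curvature term restores the optimal width.

Several questions remain. We have proved the validity of direct perturbation only for a pair, and clusters in which several neighboring eigenfunctions share a zero may behave differently. The cap $1/6$ in Corollary 2.1 comes from our Gaussian reduction, and we claim no optimality when $a<2+6\nu$. All coverage results are asymptotic, and a finite-sample comparison would be useful.

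## Supplement: technical lemmas and proofs

Throughout, $\eta>0$ is a small constant that may decrease from line to line. Inequalities between random quantities are understood to hold with probability tending to one.

### S.1 Gaussian reduction

Let $e_x\in\mathcal S$ satisfy $\langle e_x,h\rangle=h(x)$ for $h\in\mathcal S$. On each knot interval, $e_x$ ranges in a space of dimension $p$. We use the standard spline bounds (de Boor, 2001; Huang, 2003)
$$\|e_x\|^2\asymp J,\qquad\|\Pi h\|_\infty\lesssim\|h\|_\infty,\qquad\|h-\Pi h\|_\infty\lesssim J^{-q}\|h\|_{C^q}\quad(q\le p).$$
Since $G_J$ results from applying $\Pi$ to both arguments of $G$, it is bounded. Under (B1), $\|G_J-G\|_\infty\lesssim J^{-p}$.

On $\mathcal S$, put $T=G_J+N^{-1}I$ and $A^\circ=T^{-1/2}AT^{-1/2}$. Operators on $\mathcal S$ are extended by zero to $\mathcal S^\perp$, and $\|y\|_T=\|T^{1/2}y\|$. For symmetric $A$,
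$$\|T^{1/2}AT^{1/2}\|^2=N^{-2}\operatorname{tr}A^2+2N^{-1}\operatorname{tr}(AG_JA)+\operatorname{tr}(AG_JAG_J). \tag{S.1}$$
The three terms correspond to the three overlap patterns of CLH.

**Lemma S.1.** *Under (A1)–(A3), one can construct a version of $H^*$ and identically distributed centered Gaussian symmetric operators $Z,Z^*$ on $\mathcal S$, with $Z^*$ independent of the data and $Z$, such that, uniformly over nonzero symmetric $A$,*
$$\mathrm{Var}\langle Z,A\rangle\asymp n^{-1}\|T^{1/2}AT^{1/2}\|^2,\qquad\frac{\mathrm{Var}(\langle H^*,A\rangle\mid\text{data})}{\mathrm{Var}\langle Z,A\rangle}=1+O_p(n^{-\eta}),$$
*and*
$$\|(\widehat G-G_J-Z)^\circ\|+\|(H^*-Z^*)^\circ\|=O_p(n^{-1/2-\eta}).$$

*Proof.* **Step 1: moments.** The operator $F=\mathbb E(e_X\otimes e_X)$ lies between $cI$ and $CI$. With $g_x=F^{-1}e_x$, we have $\Pi h=\mathbb E\{h(X)g_X\}$. Fix subject $i$, put $U_j=Y_{ij}-m(X_{ij})$ and $\bar\xi=\Pi\xi_i$, and write $g_j,e_j$ for the values at $X_{ij}$. For families of vectors $v_j,v_j'$, define
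$$[v,v']_i=\frac{\sum_{j\ne j'}v_j\otimes v'_{j'}}{N_i(N_i-1)},\qquad M(v)^2=\Big\|N_i^{-1}\sum_jv_j\Big\|^2+N_i^{-2}\sum_j\|v_j\|^2 .$$
Then $\|[v,v']_i\|\le2M(v)M(v')$. If the $v_j$ are conditionally i.i.d. given $\xi_i$, the Marcinkiewicz–Zygmund inequality gives
$$\|M(v)\|_{L^8}\lesssim\|\mathbb E(v_1\mid\xi_i)\|_{L^8}+N^{-1/2}\|v_1\|_{L^8}.$$
By the same inequality, linear functions of the scores have comparable $L^8$ and $L^2$ norms. Consider
$$v_j=U_jT^{-1/2}g_j,\qquad v_j^0=\bar\xi(X_{ij})T^{-1/2}g_j,$$
$$u_j=(m-\Pi m)(X_{ij})T^{-1/2}g_j,\qquad C_j=T^{-1/2}g_j\otimes T^{1/2}e_j .$$
Their conditional means are $T^{-1/2}\bar\xi$, $T^{-1/2}\bar\xi$, $0$ and $I$. Also $\|T^{-1/2}g_j\|^2\lesssim NJ$, $\|T^{1/2}e_j\|^2\lesssim J$ and $\mathbb E\|T^{-1/2}\bar\xi\|^2\le J+p$. Hence, in $L^8$,
$$M(v)+M(v^0)\lesssim J^{1/2},\qquad M(u)\lesssim J^{-3/2},\qquad M(C)\lesssim J. \tag{S.2}$$

Let $Q_i$ map an operator $B$ to the average of $C_jBC_{j'}^\top$ over $j\ne j'$. Its mean is the identity, and its norm is $O(J^2)$ in $L^4$. Let $w_i\asymp1$ be proportional to $N_i(N_i-1)$ with average one, and put
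$$\bar Q=n^{-1}\sum_iw_iQ_i,\qquad S_i=w_i([v,v]_i-Q_iG_J^\circ).$$
Then $\bar Q=\mathrm{Id}+O_p(J^2n^{-1/2})$. Since $Q_iG_J^\circ$ is the conditional mean of $[v^0,v^0]_i$ given the design, $\mathbb ES_i=0$ and $\mathbb E\|S_i\|^4\lesssim J^4$.

**Step 2: variance.** The variable $w_i^{-1}\langle S_i,T^{1/2}AT^{1/2}\rangle$ is the average over $j\ne j'$ of
$$\langle g_j,Ag_{j'}\rangle\{U_jU_{j'}-G_J(X_{ij},X_{ij'})\}.$$
Its conditional mean given $\xi_i$ is $\langle\bar\xi,A\bar\xi\rangle$ minus a constant. By (A2), this quadratic form has variance of exact order $\operatorname{tr}(AG_JAG_J)$.

Given $\xi_i$, the part involving $U_jU_{j'}$ is a U-statistic. Its expected conditional variance is at most a constant times
$$N^{-1}\mathbb E\{U_1^2\langle g_1,A\bar\xi\rangle^2\}+N^{-2}\mathbb E\{U_1^2U_2^2\langle g_1,Ag_2\rangle^2\}\lesssim N^{-1}\operatorname{tr}(AG_JA)+N^{-2}\operatorname{tr}A^2 .$$
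Here we used Cauchy–Schwarz given the design, the moment comparison above, and $\mathbb E(g_1\otimes g_1)=F^{-1}$. The part involving $G_J$ is a conditional expectation of the same U-statistic with $\bar\xi(X_{ij})$ in place of $U_j$. Its variance is therefore also bounded by a multiple of (S.1).

For the lower bound, condition on $\xi_i$ and the design. The terms that are linear and bilinear in the errors are uncorrelated. Since $\sigma\ge c$, their expected conditional variances are at least $cN^{-1}\mathbb E\langle g_1,A\bar\xi\rangle^2$, by Jensen's inequality, and $cN^{-2}\mathbb E\langle g_1,Ag_2\rangle^2$. Adding $\mathrm{Var}\langle\bar\xi,A\bar\xi\rangle$ gives a lower bound of order (S.1). Thus $\Sigma=n^{-1}\sum_i\mathrm{Cov}(S_i)$ lies between $c\,\mathrm{Id}$ and $C\,\mathrm{Id}$ on symmetric operators.

**Step 3: linearization.** Put $\vartheta=T^{-1/2}(\widehat m-\Pi m)$ and
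$$\widehat v_j=\widehat U_{ij}T^{-1/2}g_j=v_j+u_j-C_j\vartheta .$$
The normal equation for $\widehat m$ says that the $\widehat v_j$ sum to zero over all observations. By (S.2), $\|\vartheta\|=O_p(\sqrt{J/n})$. Now
$$[\widehat v,\widehat v]_i-[v,v]_i=\big([u,v]_i+[v,u]_i+[u,u]_i\big)-[C\vartheta,v+u]_i-[v+u,C\vartheta]_i+Q_i(\vartheta\otimes\vartheta).$$
The first group is centered and $O(J^{-1})$ in $L^2$. The next two terms apply centered tensors of $L^2$ norm $O(J^{3/2})$ to $\vartheta$. Set $\Delta_n=J^{-1}+J^3n^{-1/2}$. The weighted average of the displayed differences is then $O_p(n^{-1/2}\Delta_n)$, and their root mean square is $O_p(\Delta_n)$.

The covariance normal equation $\bar Q\widehat G^\circ=n^{-1}\sum_iw_i[\widehat v,\widehat v]_i$ now yields
$$\sqrt n(\widehat G-G_J)^\circ=n^{-1/2}\sum_iS_i+O_p(\Delta_n)=O_p(J).$$
The conditional covariance of $\sqrt n(H^*)^\circ$ is $\widehat\Sigma=n^{-1}\sum_i\widehat S_i\otimes\widehat S_i$, where $\widehat S_i=w_i\bar Q^{-1}([\widehat v,\widehat v]_i-Q_i\widehat G^\circ)$. The preceding bounds give $n^{-1}\sum_i\|\widehat S_i-S_i\|^2=O_p(\Delta_n^2)$. The fourth moment bound gives $\|n^{-1}\sum_iS_i\otimes S_i-\Sigma\|=O_p(J^2n^{-1/2})$. As $\|\Sigma\|_{op}\le C$, it follows that $\|\widehat\Sigma-\Sigma\|=O_p(\Delta_n)$.

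**Step 4: coupling.** Raič (2018, inequality (3.5)) proves the following. If independent centered vectors $V_i\in\mathbb R^D$ have a sum with identity covariance, then the Wasserstein-1 distance from that sum to the standard Gaussian law is at most $(11.1+0.83\log D)\sum_i\mathbb E\|V_i\|^3$. For $V_i=(n\Sigma)^{-1/2}S_i$, the bound is $O(J^3n^{-1/2}\log n)$. An optimal coupling gives $Z$ with $\mathrm{Cov}(\sqrt nZ^\circ)=\Sigma$.

Finally, let $\boldsymbol z^*$ be an independent standard Gaussian vector and $\Omega=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$. Set $\sqrt n(Z^*)^\circ=\Sigma^{1/2}\boldsymbol z^*$ and $\sqrt n(H^*)^\circ=\Sigma^{1/2}\Omega^{1/2}\boldsymbol z^*$. The remaining claims follow from $\|\Omega^{1/2}-\mathrm{Id}\|\le\|\Omega-\mathrm{Id}\|=O_p(\Delta_n)$. ∎

In particular, writing sd for standard deviation, for nonrandom $y,y'$ we have
$$\mathrm{sd}\langle y,Zy'\rangle\asymp n^{-1/2}\|y\|_T\|y'\|_T. \tag{S.3}$$

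**Lemma S.2.** *Let $\boldsymbol z$ be standard Gaussian in dimension at most $n$. Let $\mathcal V$ be a subset of the unit ball having a $1/n$-net of at most $n^C$ points, and put $\mathcal M=\sup_{t\in\mathcal V}|\langle t,\boldsymbol z\rangle|$.*

1. *With probability tending to one, $\mathcal M\le C'\sqrt{\log n}$.*
2. *Suppose that $\sup_{t\in\mathcal V}\|t\|\ge c$, that a statistic equals $\mathcal M+o_p(1/\log n)$, and that its simulated version equals $\mathcal M^*+o_p(1/\log n)$, where $\mathcal M^*$ is a copy of $\mathcal M$ independent of the data. Then the simulated critical value is $O_p(\sqrt{\log n})$, and the coverage tends to $1-\alpha$.*

*Proof.* Restriction to the net changes $\mathcal M$ by $O_p(n^{-1/2})$, and a union bound gives (1).

For (2), fix $u_0>0$. Then $\mathbb P(\mathcal M\le3u_0)\le Cu_0$. For small $c'$, the net points of norm below $c'u_0/\sqrt{\log n}$ contribute at most $u_0$ with probability tending to one. Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1) states that the maximum of $D\ge2$ centered jointly Gaussian variables, with standard deviations at least $\underline\sigma$, falls in an interval of length $\varepsilon$ with probability at most $C\varepsilon\sqrt{\log D}/\underline\sigma$. For the remaining net points and their negatives, this bound is $C\varepsilon\log n/u_0$.

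Letting $n\to\infty$ and then $u_0\to0$ shows that $\sup_u\mathbb P(|\mathcal M-u|\le\varepsilon_n)\to0$ whenever $\varepsilon_n\log n\to0$. Hence the distribution function of the statistic and the conditional distribution function of its simulated version are both uniformly within $o_p(1)$ of that of $\mathcal M$. This gives (2). ∎

### S.2 Expansions for an isolated pair

Assume (A1)–(A3) and (B1)–(B3). Write $\widehat\psi=\widehat\psi_k$, $\widehat\chi=\widehat\psi_{k'}$, $\psi^*=\psi_k^*$ and $\widehat s=\widehat s_k$. Let $\mathcal P$ project onto the span of $\psi$ and $\chi$, and let $R_0=(\lambda_k-G)^{-1}(I-\mathcal P)$ on $L^2[0,1]$. Define
$$\rho=\sqrt{\frac{1+J/N}n},\qquad\varphi=\frac{\mathrm{sd}\langle\chi,Z\psi\rangle}\delta,\qquad\zeta=\frac{\langle\chi,Z\psi\rangle}{\varphi(\lambda_k-\lambda_{k'})},\qquad\Xi=R_0Z\psi .$$
Define $\zeta^*$ and $\Xi^*$ from $Z^*$ in the same way. Then $\zeta$ is standard normal, and
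$$\varphi\asymp(\sqrt n\delta)^{-1}\to0,\qquad\varphi^2/\rho\asymp\kappa_n,\qquad J\sqrt\rho\lesssim n^{-1/24}.$$
Put $\varepsilon_n=\varphi+n^{-\eta}$ and $\mathcal E(x)=\varphi|\widehat\chi(x)|+\varphi^2+\rho$.

**Lemma S.3.** *Uniformly in $x\in[0,1]$ and $t\in\mathbb R$,*
$$\mathrm{sd}\{t\zeta+\Xi(x)\}\asymp|t|+\rho,\qquad\mathrm{sd}\,\Xi'(x)\lesssim J\rho,\qquad\|\Xi\|_\infty=O_p(\rho\sqrt{\log n}), \tag{S.4}$$
$$\|\widehat\psi-\psi\|_\infty+\|\widehat\chi-\chi\|_\infty=O_p(\varphi+J\rho), \tag{S.5}$$
$$\widehat s(x)=\{1+O_p(\varepsilon_n)\}\,\mathrm{sd}\{t\zeta+\Xi(x)\}\big|_{t=\varphi\widehat\chi(x)}. \tag{S.6}$$
*Moreover, with remainders bounded uniformly in $x$,*
$$\begin{aligned}\widehat\psi-\psi&=\varphi\zeta\widehat\chi+\Xi+\tfrac12\varphi^2\zeta^2\widehat\psi+O_p(\varepsilon_n)\mathcal E,\\ \widehat R_kH^*\widehat\psi&=\varphi\zeta^*\widehat\chi+\Xi^*+O_p(\varepsilon_n)\mathcal E,\\ \psi^*-\widehat\psi&=\varphi\zeta^*\widehat\chi+\Xi^*-\tfrac12\varphi^2\zeta^{*2}\widehat\psi+O_p(\varepsilon_n)\mathcal E.\end{aligned} \tag{S.7}$$

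*Proof.* **Step 1: the Gaussian field.** Let $y_x\in\mathcal S$ represent the functional $g\mapsto(R_0g)(x)$ on $\mathcal S$, so that $\Xi(x)=\langle y_x,Z\psi\rangle$. The identity $\lambda_kR_0=I-\mathcal P+GR_0$ shows that $R_0$ is bounded in the supremum norm and that $\|y_x-e_x/\lambda_k\|\le C$. We claim that
$$\|t\chi+y_x\|_T\asymp|t|+\sqrt{1+J/N}. \tag{S.8}$$
The upper bound follows from $\|e_x\|_T^2=G_J(x,x)+\|e_x\|^2/N$.

For the lower bound, let $y=t\chi+y_x$. Then $\langle y,G_Jy\rangle$ is the variance of $t\langle\chi,\Pi\xi_1\rangle+(R_0\Pi\xi_1)(x)$. Since $\|G_J-G\|_\infty\to0$, this variance equals
$$t^2\lambda_{k'}+\sum_{l\ne k,k'}\frac{\lambda_l\psi_l^2(x)}{(\lambda_k-\lambda_l)^2}+o(1+t^2),$$
which is at least $c(1+t^2)$ by (B2). The projection of $y$ onto $\mathcal S$ has norm at least $c\sqrt J-C(1+|t|)$. These two bounds give (S.8), and (S.3) then gives the first part of (S.4).

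The random spline $Z\psi$ has pointwise standard deviation $O(\rho)$. By Markov's inequality for polynomials, its derivative has standard deviation $O(J\rho)$. The derivative of $(GR_0-\mathcal P)Z\psi$ is bounded by $C\|Z\psi\|$. This proves the second part of (S.4), and Lemma S.2 gives the third.

**Step 2: preliminary perturbation bounds.** Let $H=\widehat G-G$, $h=J/\sqrt n$ and $h'=J\rho$. Write $\|A\|_{2\to\infty}=\sup_x\|A(x,\cdot)\|$. For $A$ acting on $\mathcal S$, this norm is at most $C\sqrt{1+J/N}\,\|A^\circ\|$. Lemma S.1 and (B1) therefore give
$$\|H-Z\|_{op}=O_p(n^{-1/2-\eta}),\qquad\|H-Z\|_{2\to\infty}=O_p(\rho n^{-\eta}),$$
$$\|H\|_{op}=O_p(h),\qquad\|H\|_{2\to\infty}=O_p(h'),\qquad\|\mathcal PH\mathcal P\|=O_p(n^{-1/2}).$$
The same bounds hold for $(H^*,Z^*)$. Note that $h^2\lesssim n^{-2/3}$ and $hh'\lesssim\rho n^{-1/6}$.

Let $\widehat{\mathcal P}$ be the fitted projection for the pair, and let $\widehat R_0(w)=(w-\widehat G)^{-1}(I-\widehat{\mathcal P})$. These are the Cauchy integrals of $(z-\widehat G)^{-1}$ and $(z-w)^{-1}(z-\widehat G)^{-1}$ along a contour that encloses the pair and stays a fixed distance from the spectrum of $G$. On this contour,
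$$(z-\widehat G)^{-1}-(z-G)^{-1}=(z-G)^{-1}H(z-\widehat G)^{-1},$$
and $(z-G)^{-1}=z^{-1}\{I+G(z-G)^{-1}\}$ is bounded in the supremum norm. Thus $\widehat{\mathcal P}-\mathcal P$ is $O_p(h)$ in operator norm and $O_p(h')$ in $2\to\infty$ norm. For $w=\lambda_k+O_p(h)$, we also obtain, uniformly in $g$,
$$\|\{\widehat R_0(w)-R_0\}g\|_\infty=O_p(1)\,(h'\|g\|+h\|g\|_\infty). \tag{S.9}$$

Let $O$ be the $2\times2$ matrix of inner products between $(\widehat\psi,\widehat\chi)$ and $(\psi,\chi)$. Then $O^\top O=I+O_p(h^2)$. Since $\|\widehat{\mathcal P}H\mathcal P\|=O_p(n^{-1/2})$,
$$\mathrm{diag}(\widehat\lambda_k,\widehat\lambda_{k'})\,O-O\,\mathrm{diag}(\lambda_k,\lambda_{k'})=O_p(n^{-1/2}).$$
By Weyl's inequality, both eigenvalue errors are $O_p(n^{-1/2})$. The off-diagonal entries of $O$ are then $O_p(\varphi)$.

Consequently, each of $\widehat\psi-\psi$ and $\widehat\chi-\chi$ is a sum of two terms. One lies in the range of $\mathcal P$ and has norm $O_p(\varphi)$. The other has norm $O_p(h)$ and supremum norm $O_p(h')$. This proves (S.5). Replacing $H$ by $H+H^*$ gives the same conclusions for $\psi^*-\psi$ and for the perturbed eigenvalue $\lambda^*$.

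**Step 3: the standard error.** We have
$$\widehat R_ke_x=\frac{\widehat\chi(x)\,\widehat\chi}{\widehat\lambda_k-\widehat\lambda_{k'}}+\widehat R_0(\widehat\lambda_k)e_x .$$
With $t=\widehat\chi(x)/(\lambda_k-\lambda_{k'})$, the first term differs from $t\chi$ by $O_p(\varepsilon_n)|t|$ in norm. By (S.9) and $\|g\|_\infty\lesssim\sqrt J\|g\|$ on $\mathcal S$, the second differs from $y_x$ by $O_p(J^{3/2}n^{-1/2})$. Both errors are $O_p(\varepsilon_n)$ relative to (S.8). Also $\|\widehat\psi-\psi\|_T=O_p(\varepsilon_n)$ and $\|\psi\|_T\asymp1$. Hence (S.6) follows from (S.3) and the variance comparison in Lemma S.1.

**Step 4: the three expansions.** The exact identity $(\lambda_k-\widehat G)\psi=-H\psi$ gives
$$\widehat\psi-\psi=(1-\langle\psi,\widehat\psi\rangle)\widehat\psi+\frac{\langle\widehat\chi,H\psi\rangle}{\lambda_k-\widehat\lambda_{k'}}\widehat\chi+\widehat R_0(\lambda_k)H\psi. \tag{S.10}$$
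By Step 2, the coefficient of $\widehat\chi$ is $\varphi\{\zeta+O_p(\varepsilon_n)\}$. By (S.9), the last term is $\Xi+O_p(\rho n^{-\eta})$ uniformly. Since $\|\psi\|=1$,
$$1-\langle\psi,\widehat\psi\rangle=\frac{\langle\psi,\widehat\chi\rangle^2+\|(I-\widehat{\mathcal P})\psi\|^2}{1+\langle\psi,\widehat\psi\rangle}=\tfrac12\varphi^2\zeta^2+O_p(\varepsilon_n\varphi^2+h^2).$$
This proves the first line of (S.7).

Similarly, $(\lambda^*-\widehat G)\psi^*=H^*\psi^*$ gives
$$\psi^*-\widehat\psi=-(1-\langle\psi^*,\widehat\psi\rangle)\widehat\psi+\frac{\langle\widehat\chi,H^*\psi^*\rangle}{\lambda^*-\widehat\lambda_{k'}}\widehat\chi+\widehat R_0(\lambda^*)H^*\psi^* .$$
The only new error is $\|H^*(\psi^*-\psi)\|_\infty=O_p\{J\rho(\varphi+h)\}$. It is admissible because $J\rho\varphi\le J\sqrt\rho\,(\varphi^2+\rho)$. This proves the third line. The second line follows by dropping the first term and replacing $(\lambda^*,\psi^*)$ by $(\widehat\lambda_k,\widehat\psi)$. ∎

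### S.3 Proofs of Theorems 2.1 and 2.2

The band covers $\psi$ exactly when $\mathcal T=\sup_x|\widehat\psi(x)-\psi(x)|/\widehat s_{k,L}(x)$ is at most $\widehat c$. By passing to subsequences, it suffices to treat three cases.

**Case 1: $\kappa_n\le\log^{-3}n$.** Here $\varepsilon_n\lesssim n^{-\eta}$. By Lemma S.3, each of $\varphi^2$, $\varphi\|\widehat\chi-\chi\|_\infty$ and $\|\widehat s\|^2$ is $O_p(\rho\log^{-3}n)$. Hence
$$\mathcal T=\sup_x\frac{|\varphi\zeta\chi(x)+\Xi(x)|}{\mathrm{sd}\{\varphi\zeta\chi(x)+\Xi(x)\}}+O_p(\log^{-5/2}n).$$
Both $\mathcal T^A$ and $\mathcal T^P$ have the same representation with $(\zeta^*,\Xi^*)$. By (S.4), the standardized field is Lipschitz in $L^2(\mathbb P)$ with constant $O(n)$. Lemma S.2 applies, and both calibrations are asymptotically exact.

**Localization.** In the remaining cases $\kappa_n\ge\log^{-3}n$. Thus $\rho=o(\varphi)$, and (S.6) gives $\|\widehat s\|=\varphi\{1+o_p(1)\}$.

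Suppose in addition that $\kappa_n\le\log n$. Let $x_1,\ldots,x_d$ be the zeros of $\chi$, and let $I_j$ be the open interval with center $x_j$ and radius $\sqrt\rho\log^3n$. By (S.5), $\|\widehat\chi-\chi\|_\infty=O_p(\sqrt{\rho\log n})$. Assumption (B3) and (S.4) then give two facts.

- (i) Outside $\bigcup_jI_j$, the function $\widehat\chi$ has the sign of $\chi$, and $\varphi|\widehat\chi|\ge\rho\log n$.
- (ii) Uniformly on $I_j$, the difference $\Xi(x)-\Xi(x_j)$ is $o_p(\rho)$ and has standard deviation $o(\rho)$.

For (ii), integrate $\Xi'$ over $I_j$ and use $J\sqrt\rho\log^3n\to0$.

**Case 2: $\log^{-3}n\le\kappa_n\le C$.** Regress $\Xi(x_j)$ on $\zeta$, and write
$$\Xi(x_j)=\rho_j(t_j\zeta+W_j),\qquad b_j=\frac{\varphi^2\psi(x_j)}{2\rho_j}, \tag{S.11}$$
where the $W_j$ are standard normal and jointly independent of $\zeta$. By (S.4), $\rho_j\asymp\rho$, $t_j=O(1)$ and $|b_j|\asymp\kappa_n$. Pass to a subsequence along which the $b_j$ and the covariance of $W=(W_j)$ converge.

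Outside the intervals $I_j$, the absolute standardized error is $|\zeta|+o_p(1)$ uniformly, by (i). On $I_j$, put $t=t_j+\varphi\widehat\chi(x)/\rho_j$. By (ii), (S.6) and (S.7), it equals
$$\frac{|t\zeta+W_j+b_j\zeta^2|}{(t^2+1+4L^2b_j^2)^{1/2}}+o_p(1)$$
uniformly on $I_j$. By (i) and the intermediate value theorem, $t$ takes every value in $[-c\log n,c\log n]$. Maximizing over $t$ by Cauchy–Schwarz gives
$$\mathcal T^2=\zeta^2+\max_{j\le d}\frac{(W_j+b_j\zeta^2)^2}{1+4L^2b_j^2}+o_p(1). \tag{S.12}$$

The same calculation applies to the simulated statistics, with starred variables. For $\mathcal T^P$, the term $b_j\zeta^2$ changes sign. For $\mathcal T^A$, it is absent. Each limit law has connected support, and it has no atoms, as is seen by conditioning on $W$. The conditional quantiles therefore converge in probability.

Since $(\zeta,W)$ and $(\zeta,-W)$ have the same law, Perturb$(L)$ is asymptotically exact, with width of order $\varphi$. For Asymp$(0)$, the coverage tends to (2.4). This limit is positive, and it equals $1-\alpha$ when $b=(b_j)$ is zero.

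We next show that it is strictly below $1-\alpha$ when $b\ne0$. Fix $\zeta$ with $\zeta^2<q_\alpha$, set $u=(q_\alpha-\zeta^2)^{1/2}$, and write $W=B\boldsymbol z$ with $\boldsymbol z$ standard Gaussian. For $s\in\{-1,0,1\}$, let
$$D_s=\{\boldsymbol z:\max_j|(B\boldsymbol z)_j+s\zeta^2b_j|\le u\}.$$
Then $D_{-1}=-D_1$ and $(D_1+D_{-1})/2\subset D_0$. The standard Gaussian density $\mathsf n$ satisfies
$$\mathsf n\{(x+y)/2\}=e^{\|x-y\|^2/8}\{\mathsf n(x)\mathsf n(y)\}^{1/2}.$$
If $D_1$ is nonempty, the Prékopa–Leindler inequality thus gives
$$\mathbb P(D_0)\ge\exp\{\mathrm{dist}(D_1,D_{-1})^2/8\}\,\mathbb P(D_1).$$
When $\zeta^2$ is close to $q_\alpha$, we have $u<\zeta^2\max_j|b_j|$, and the distance is positive. Since $\mathbb P(D_0)>0$, we conclude that $\mathbb P(D_1)\le\mathbb P(D_0)$ always, with strict inequality for such $\zeta$. Integration over $\zeta$ proves the claim.

**Case 3: $\kappa_n\to\infty$.** First, $\sup_x|\Xi(x)|/\mathcal E(x)=o_p(1)$. This follows from (S.4) when $\kappa_n\ge\log n$, and from (S.4), (i) and (ii) otherwise. The same holds for $\Xi^*$. Both fields may therefore be absorbed into remainders $o_p(1)\mathcal E$ in (S.7).

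For $L=0$, put $\widehat\kappa=\sup_x\varphi^2|\widehat\psi(x)|/\widehat s(x)$. By (S.5) and (B3), $\widehat\chi$ has a zero within $o_p(1)$ of $x_1$. Hence (S.4) and (S.6) give $\widehat\kappa\asymp_p\kappa_n$. They also give $\sup_x\mathcal E/\widehat s=O_p(\kappa_n)$ and $\sup_x\varphi|\widehat\chi|/\widehat s=O_p(1)$. Therefore
$$\mathcal T/\widehat\kappa=\tfrac12\zeta^2+o_p(1),\qquad\mathcal T^P/\widehat\kappa=\tfrac12\zeta^{*2}+o_p(1),\qquad\mathcal T^A/\widehat\kappa=o_p(1).$$
Since $\zeta^*$ is independent of the data, Perturb$(0)$ is asymptotically exact, with width of order $\kappa_n\varphi$. The coverage of Asymp$(0)$ tends to zero.

For $L>0$, the limits of $\psi$ and $\chi$ have no common zero. Hence, uniformly in $x$,
$$\widehat s_{k,L}=\{1+o_p(1)\}(\varphi^2\widehat\chi^2+L^2\varphi^4\widehat\psi^2)^{1/2}\asymp\mathcal E .$$
On a small fixed neighborhood of $x_1$, the ratio $\widehat\chi/(L\varphi\widehat\psi)$ takes every value in $[-c/\varphi,c/\varphi]$. Cauchy–Schwarz now gives
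$$\mathcal T^2=\zeta^2+\zeta^4/(4L^2)+o_p(1),$$
and the same formula holds for $\mathcal T^P$ with $\zeta^*$. Thus Perturb$(L)$ is asymptotically exact, with width of order $\varphi$.

Every subsequence has a further subsequence that falls under one of the three cases. This proves both theorems, including the necessity statements. ∎

### S.4 Proof of Proposition 2.1

Condition on the design of one subject, and let $\Gamma$ and $\Gamma_\theta$ be the covariance matrices of its observations. If $y$ is the vector of values of $\psi_k$ at the design points, then $\Gamma\succeq\lambda_kyy^\top+cI$. Hence
$$y^\top\Gamma^{-1}y\le\min(\lambda_k^{-1},CN)\lesssim(\lambda_k+N^{-1})^{-1},$$
and the same bound holds for $\psi_{k'}$. With $\psi_\theta=\psi_k\cos\theta+\psi_{k'}\sin\theta$, we have $G_\theta-G=(\lambda_k-\lambda_{k'})(\psi_\theta\otimes\psi_\theta-\psi_k\otimes\psi_k)$. Therefore
$$\|\Gamma^{-1/2}(\Gamma_\theta-\Gamma)\Gamma^{-1/2}\|\lesssim\frac{\delta\theta}{\lambda_k+N^{-1}}\le\frac{c_0}{\sqrt n}.$$
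For small $c_0$, the Kullback–Leibler divergence between the two laws of the sample is $O(c_0^2)$. Their total variation distance is then at most $\varepsilon$. With probability at least $1-2\alpha-\varepsilon$ under $G$, the band contains both $\psi_k$ and $\psi_\theta$ up to sign. On this event, twice its width is at least $\sin\theta\ge\theta/2$. ∎

### S.5 Proof of Theorem 2.3

Now let $H=\widehat G-G_J$, $V=\sqrt nH^\circ$ and $R_k=\sum_{l\ne k}(\mu_k-\mu_l)^{-1}\phi_l\otimes\phi_l$. Coordinates refer to the basis $(\phi_l)$, and $|\cdot|_1$ is the $\ell^1$ norm of the coordinates. By Lemmas S.1 and S.2, with $\omega=C\sqrt{\log n}$,
$$\max_l|\langle\phi_l,Vu\rangle|\le\omega\|u\| \tag{S.13}$$
simultaneously for all basis vectors $u$ and all $u=T^{1/2}R_ke_x$, $k\in\mathcal K$. Lemma S.2 applies because these vectors lie in $O(J^2)$ spaces of dimension at most $p$.

We work on this event, and all bounds are uniform in $k\in\mathcal K$ and $x$. Write $R=R_k$, $r=r_k$ and $\phi=\phi_k$, and put
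$$\|y\|_*=(\tau_k/n)^{1/2}\|y\|_T,\qquad\varphi_l=\|R\phi_l\|_*,\qquad\varphi^2=\sum_{l\ne k}\varphi_l^2=\frac1n\sum_{l\ne k}\frac{\tau_k\tau_l}{(\mu_k-\mu_l)^2}\le r^2 .$$
Let $s(x)=\mathrm{sd}\langle Re_x,Z\phi\rangle$ and $s_L^2=s^2+L^2\|s\|^4\phi^2$. By (S.3), $s(x)\asymp\|Re_x\|_*$ and $\|s\|\asymp\varphi$. Since $Lr\to0$, we have $\|s_L\|/\|s\|\to1$.

**Step 1: the eigenpair.** For $|\Delta|\le2\omega\tau_k/\sqrt n$, let $\Theta=T^{1/2}R(H-\Delta)T^{-1/2}$ on $\phi^\perp$. The entries in its $l$th row are bounded by $2\omega$ times the $l$th summand of $r$. Its $\ell^1$ operator norm is thus at most $2\omega r\le1/2$.

Hence the compression of $\mu_k+\Delta-\widehat G$ to $\phi^\perp$ has an inverse $B$, and $T^{1/2}B=(I-\Theta)^{-1}T^{1/2}R$. Set $B\phi=0$. For $y=e_x$ or $y=\phi_l$, (S.13) gives
$$|T^{1/2}(B-R)y|_1\le2|\Theta T^{1/2}Ry|_1\le6\omega r\|Ry\|_T. \tag{S.14}$$
Put $v=BH\phi$. For the same $y$, (S.13) and (S.14) imply
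$$|\langle y,v-RH\phi\rangle|\le6\omega^2r\|Ry\|_*,\qquad|\langle y,v\rangle|\le2\omega\|Ry\|_*. \tag{S.15}$$
In particular $|v_l|\le2\omega\varphi_l$. Summing over $l$ yields
$$\|v\|\le2\omega\varphi,\quad\|v\|_T\le2\omega r\sqrt{\tau_k},\quad\|T^{-1/2}v\|\le\frac{2\omega r}{\sqrt{\tau_k}},\quad|\langle H\phi,v\rangle|\le\frac{2\omega^2r\tau_k}{\sqrt n}. \tag{S.16}$$

By the Schur complement formula, $\mu_k+\Delta$ is an eigenvalue of $\widehat G$ exactly when
$$\Delta=\langle\phi,H\phi\rangle+\langle H\phi,v\rangle .$$
It is then simple, with eigenvector $\phi+v$. The right-hand side is smaller than $2\omega\tau_k/\sqrt n$ in absolute value, so neither endpoint of the window is an eigenvalue. The same is true for $G_J+tH$, $0\le t\le1$. By continuity, $\widehat\lambda_k$ lies in the window.

From now on take $\Delta=\widehat\lambda_k-\mu_k$, so that $\widehat\psi_k=(\phi+v)/(1+\|v\|^2)^{1/2}$. By (S.15),
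$$\varphi^2(|\phi|+|v|)\lesssim s_L/L .$$
Normalization therefore changes $\phi+v$ by $O(\omega^2/L)s_L$ pointwise. Together with (S.15), (S.16) and Lemma S.1, this gives
$$\widehat\psi_k-\phi=RZ\phi+O(\log^{-2}n)\,s_L,\qquad\widehat\lambda_k-\mu_k=\langle\phi,Z\phi\rangle+O(\log^{-3}n)\frac{\tau_k}{\sqrt n}. \tag{S.17}$$

**Step 2: the fitted derivative.** Let $\widehat Q=I-\widehat\psi_k\otimes\widehat\psi_k$. If $y\perp\widehat\psi_k$, then $(\widehat\lambda_k-\widehat G)By-y$ is a multiple of $\phi$ that is orthogonal to $\widehat\psi_k$, and hence is zero. Thus $\widehat R_k=\widehat QB\widehat Q$. Next,
$$B\widehat Qe_x=Be_x-\frac{\widehat\psi_k(x)\,Bv}{(1+\|v\|^2)^{1/2}},\qquad\|Bv\|_*\le2\sum_{l\ne k}\varphi_l|v_l|\le4\omega\varphi^2 .$$
For $y\perp\phi$, (S.16) gives $\|\widehat Qy-y\|_T\le|\langle v,y\rangle|\,\|\widehat\psi_k\|_T\lesssim\omega r\|y\|_T$. Combining these bounds with (S.14) and (S.16),
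$$\|\widehat R_ke_x-Re_x\|_*\lesssim(\omega r+\omega/L)s_L(x),\qquad\|\widehat\psi_k-\phi\|_T\lesssim\omega r\|\phi\|_T .$$

It follows from (S.3) that, given the data, the variable
$$\langle\widehat R_ke_x,Z^*\widehat\psi_k\rangle-\langle Re_x,Z^*\phi\rangle \tag{S.18}$$
has standard deviation $O(\log^{-5/2}n)s_L(x)$. By Lemma S.1, $|\widehat s_k-s|\lesssim s_L\log^{-5/2}n$, and so $\|\widehat s_k\|/\|s\|=1+O(\log^{-5/2}n)$. Also $L\varphi^2|\widehat\psi_k-\phi|\lesssim(L\omega r^2+\omega^2r^2)s_L$. Therefore
$$\widehat s_{k,L}/s_L=1+O(\log^{-5/2}n). \tag{S.19}$$
Likewise, $\langle\widehat\psi_k,Z^*\widehat\psi_k\rangle-\langle\phi,Z^*\phi\rangle$ has conditional standard deviation $O(\omega r)\tau_k/\sqrt n$, and $\widehat\sigma_k/\mathrm{sd}\langle\phi,Z\phi\rangle=1+O(\log^{-5/2}n)$.

**Step 3: calibration.** Let $\mathcal M$ be the maximum over $k\in\mathcal K$ and $x$ of $|(RZ\phi)(x)|/s_L(x)$ and $|\langle\phi,Z\phi\rangle|/\mathrm{sd}\langle\phi,Z\phi\rangle$. It satisfies the conditions of Lemma S.2. By (S.17) and (S.19), the joint statistic is $\mathcal M+O_p(\log^{-2}n)$.

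The variable (S.18) is linear in $e_x$. Lemma S.2(1), applied given the data, bounds it uniformly by $O_p(\log^{-2}n)s_L(x)$, and the eigenvalue differences are handled in the same way. Lemma S.1 permits replacing $H^*$ by $Z^*$. The simulated maximum is therefore $\mathcal M^*+O_p(\log^{-2}n)$, and Lemma S.2(2) proves the coverage claim and the bound on $\widehat c$. The statements on standard errors follow from Step 2. ∎

### S.6 Proof of Corollary 2.1

Put $K=\lceil n^\gamma\rceil$, $b=(K/J)^p$ and $K'=C_1K$ for a large integer $C_1$. Since $\gamma<\beta$, a large $p$ makes $b$ smaller than any prescribed power of $n$.

We have $G_J=\Pi G\Pi^\top$, where the adjoint is $\Pi^\top h=f\,\Pi(h/f)$. For $l\le K'$, (C2) gives
$$\|\Pi\psi_l-\psi_l\|_\infty+\|\Pi^\top\psi_l-\psi_l\|_\infty\lesssim b,$$
and hence $\|(G_J-G)\psi_l\|\lesssim b$. Let $P$ project onto the span of $\psi_1,\ldots,\psi_{K'}$. Then $G_J$ is within $O(Kb)$ in operator norm of
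$$G'=PGP+(I-P)G_J(I-P).$$
For a unit vector $y$ with $Py=0$,
$$\langle y,G_Jy\rangle=\sum_l\lambda_l\langle y,\Pi\psi_l\rangle^2\le Cb^2+\lambda_{K'}\|\Pi\|_{op}^2 .$$
The norm $\|\Pi\|_{op}$ is bounded in terms of (A1) alone. For large $C_1$ and $p$, the right-hand side is thus below $\lambda_{2K+1}/2$, and the leading $2K+1$ eigenpairs of $G'$ are those of $G$. The Weyl and Davis–Kahan inequalities, with $\|g\|_\infty\lesssim\sqrt J\|g\|$ on $\mathcal S$, give
$$\max_{l\le2K}\big(|\mu_l-\lambda_l|+\|\phi_l-\psi_l\|_\infty\big)\lesssim\sqrt J\,K^{a+2}b. \tag{S.20}$$

By (C1), (S.20) and monotonicity, $|\mu_k-\mu_l|\gtrsim\lambda_k\min(|k-l|/k,1)$ for $k\le K$ and all $l\ne k$. Since $\tau_k+\tau_l\le2\tau_k+|\mu_k-\mu_l|$,
$$r_k\lesssim\frac{(1+K^a/N)(K\log K+J)}{\sqrt n}\lesssim\frac J{\sqrt n}+\frac{J^{a+1}}{\sqrt n\,N}\lesssim n^{-\eta}.$$
Theorem 2.3 therefore applies, and all widths tend to zero.

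Finally, $\tau_l\ge1/N$ and $\sum_l\phi_l^2(x)\asymp J$. In the notation of Section S.5, both $s_L(x)$ and $\mathrm{sd}\langle\phi,Z\phi\rangle$ are thus at least $c/(nN^2)$. For large $p$, (S.20) shows that replacing $(\mu_k,\phi_k)$ by $(\lambda_k,\psi_k)$ changes the joint statistic by $o_p(1/\log n)$. Lemma S.2 completes the proof. ∎
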